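# Systems of variational inclusion problems without cones: existence theorems and best dilation factors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of inclusions $G(x,y,v)\subseteq G(x,y,y)+C$ with compact convex constraints in locally convex spaces. The multivalued map $G$ is continuous, compact valued and $C$-quasiconvex in $v$, and $C$ is a closed convex set containing $0$. If constraint sets of dimension at least two are allowed, all such systems with $G$ affine in $v$ are solvable if and only if $C$ is a cone, a half-space or a slab. This corrects a theorem of Lin, Wang and Chuang. For every other $C$, solvability is restored by putting $\kappa C$ in place of $C$ in the conclusion. The best factor $\kappa$ valid in all dimensions does not depend on $C$, and $2.088<\kappa<7/3$. Without affinity, the best factor in dimension $n$ is $\lceil\log_2(n+1)\rceil$ for every $C$ that is not a cone. We give applications to a bilevel problem and to a covering theorem of Jung type.

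**Keywords** Systems of variational inclusions · $C$-quasiconvex multivalued map · Affine multivalued map · Bilevel problem · Jung's theorem

## 1 Introduction

Fix an index set $I$. For $i\in I$, let $E_i,V_i,Z_i$ be real locally convex spaces, and let $X_i\subseteq E_i$ and $Y_i\subseteq V_i$ be nonempty, closed and convex. Write $X=\prod_iX_i$ and $Y=\prod_iY_i$. Given multivalued maps $A_i:X\times Y\multimap X_i$, $T_i:X\multimap Y_i$, $G_i:X\times Y\times Y_i\multimap Z_i$, $C_i:X\multimap Z_i$ and positive numbers $r=(r_i)_{i\in I}$, consider the following problem.

**(SVIP)$_r$** Find $(\bar x,\bar y)\in X\times Y$ which satisfies, for every $i\in I$, the constraints $\bar x_i\in A_i(\bar x,\bar y)$, $\bar y_i\in T_i(\bar x)$ and the inclusions
$$G_i(\bar x,\bar y,v)\subseteq G_i(\bar x,\bar y,\bar y_i)+r_iC_i(\bar x)\qquad(v\in T_i(\bar x)).$$

We work under the following hypotheses, for all $i\in I$.

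- **(H1)** $A_i$ is compact and upper semicontinuous, and its values are nonempty, closed and convex.
- **(H2)** $T_i$ is compact and continuous, and its values are nonempty, closed and convex.
- **(H3)** $C_i$ is closed, and its values are convex and contain $0$.
- **(H4)** $G_i$ is continuous with nonempty compact values, and each $G_i(x,y,\cdot)$ is $C_i(x)$-quasiconvex on $T_i(x)$.

If the $C_i(x)$ are cones, the factors $r_i$ have no effect, and the problem is of the type studied by Lin and Tan [1].

If all $r_i=1$, it is problem (SVIP3) of Lin, Wang and Chuang [2]. Their Theorem 3.4 asserts solvability when $G_i$ is affine in $(y,v)$, and their Remark 3.2 stresses that no cone is needed.

General existence theorems such as those of Hai and Khanh [3] and Luc [4] also need no cone, but they impose conditions of KKM type on all finite sets of points. Quasiconvexity is a condition on pairs. The usual induction from pairs to finite sets uses $C+C\subseteq C$, which for a convex set containing $0$ means that $C$ is a cone.

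We therefore ask two questions. For which sets $C$ is the condition on pairs enough? For the other sets, by how much must $C$ be dilated?

Example 3.1 shows that Theorem 3.4 of [2] fails for a disc. Theorem 4.1 gives the threshold for the dilation factor for every fixed $C$, when $\dim T_i(x)\le n$. Put
$$m_n=\lceil\log_2(n+1)\rceil,\qquad h_n=m_n+1-\frac{2^{m_n}}{n+1}.$$

**Table 1** Thresholds under (H1)–(H4), according to the class of the maps $G_i(x,y,\cdot)$

| $C$ | affine | concave | arbitrary |
|---|---|---|---|
| cone | $0$ | $0$ | $0$ |
| half-space, not a cone | $0$ | $0$ | $m_n$ |
| slab | $1$ | $1$ | $m_n$ |
| any other set | $\kappa_n$ | $h_n$ | $m_n$ |

Here $\kappa_n$ is the value of an extremal problem for matrices that does not involve $C$ (Definition 3.1). Our main estimate is
$$2.088<\kappa:=\sup_n\kappa_n<7/3 .$$
Thus affinity is what makes one dilation work in all dimensions, including infinite dimension. Concavity is not enough. We do not determine the exact value of $\kappa$.

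The closest earlier results lie in two other subjects. For single valued affine maps and symmetric $C$, the problem reduces to Bohnenblust's form of Jung's theorem [5], with constant $2n/(n+1)$. Jung-type inequalities for nonsymmetric gauges are studied by Brandenberg and Runge [6]. The numbers $m_n$ and $h_n$ come from stability theory: $m_n$ occurs in Nikodem's theorem on approximately quasiconvex functions [7], and $h_n$ is the best Hyers–Ulam constant for approximately convex functions (see Dilworth, Howard and Roberts [8]). Our upper bounds $m_n$ and $h_n$ use the dyadic splitting familiar from that theory. The bound for $\kappa$ needs a different argument.

## 2 Preliminaries

All spaces are Hausdorff. We abbreviate upper and lower semicontinuous by u.s.c. and l.s.c., and *continuous* means both. A multivalued map is *closed* if its graph is closed, and *compact* if its range lies in a compact set. A closed compact map is u.s.c. An u.s.c. map with compact values is closed and sends compact sets to compact sets.

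Let $K$ be a convex set, $Z$ a locally convex space and $C\subseteq Z$. As in [2], a map $G:K\multimap Z$ is

- *$C$-quasiconvex* if, whenever $w\in[v,v']\subseteq K$, either $G(v)\subseteq G(w)+C$ or $G(v')\subseteq G(w)+C$;
- *concave* if $\lambda G(v)+(1-\lambda)G(v')\subseteq G(\lambda v+(1-\lambda)v')$ for all $v,v'\in K$ and $\lambda\in[0,1]$;
- *affine* if equality always holds in the last inclusion.

Concave maps have convex values.

Let $\varphi$ be a nonzero continuous linear functional on $Z$, and let $c>0$, $c'\ge0$. We call $\varphi^{-1}((-\infty,c])$ a *half-space* and $\varphi^{-1}([-c',c])$ a *slab*. Half-spaces with $0$ on the boundary are counted among the cones.

For $n\ge1$, $\Delta_n\subseteq\mathbb R^{n+1}$ is the standard simplex, with vertices $e_0,\dots,e_n$. The support function of a set $D$ is denoted by $\sigma_D$. We use the theorems of Helly and Carathéodory, the minimax theorem and the basic properties of support functions [9,10], together with the next two results.

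**Theorem 2.1** [11] *A compact u.s.c. map of a nonempty convex subset of a locally convex space into itself, with nonempty closed convex values, has a fixed point.*

**Theorem 2.2** [12] *Let $T:P\multimap Q$ be continuous with nonempty compact values, and let $g:P\times Q\to\mathbb R$ be continuous. Then $p\mapsto\max_{q\in T(p)}g(p,q)$ is continuous, and the set of maximizers is an u.s.c. map of $p$ with nonempty compact values.*

The argument for the following lemma is taken from the proof of [2, Theorem 4.1].

**Lemma 2.1** *Let $F,H,C:P\multimap Z$, where $F$ is l.s.c., $H$ is u.s.c. with compact values and $C$ is closed. Then $\{p:F(p)\subseteq H(p)+C(p)\}$ is closed.*

*Proof* Let a net $p_\alpha$ in this set converge to $p$, and let $z\in F(p)$. Along a subnet there are $z_\alpha\in F(p_\alpha)$ with $z_\alpha\to z$. Write $z_\alpha=u_\alpha+c_\alpha$ with $u_\alpha\in H(p_\alpha)$ and $c_\alpha\in C(p_\alpha)$. Along a further subnet $u_\alpha\to u\in H(p)$. Then $c_\alpha\to z-u\in C(p)$. □

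## 3 Existence results for systems of variational inclusion problems

We first show that some dilation is needed.

**Example 3.1** Let $I$ be a singleton, $K\subseteq\mathbb R^2$ a solid equilateral triangle of side $2$, and $C$ the closed unit disc. Put $X=Y=K$, $A\equiv T\equiv K$ and $G(x,y,v)=\{v-y\}$. Then $G$ is continuous and affine. It is $C$-quasiconvex in $v$, since every point of a segment in $K$ is within distance $1$ of an endpoint. A solution for $r=1$ would give $K\subseteq\bar y+C$. This is impossible, because $K$ has circumradius $2/\sqrt3$.

*Remark 3.1* In this example the set $G(x,y,v)-[\mathbb R^2\setminus(G(x,y,y)+C)]$ is neither empty nor $\mathbb R^2$, so the side conditions in [2] hold as well. Hence Theorem 3.4, Corollary 3.1 and Theorem 4.1 of [2] are false as stated. For the last one, take $F\equiv\{0\}$ and $S\equiv K$. The proof of Theorem 3.4 there appeals to a result that assumes $\{0\}$-quasiconvexity, which is stronger than $C$-quasiconvexity.

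Call $(K,G,C)$ a *quasiconvex triple* if $K$ is a nonempty compact convex subset of a locally convex space, $C\subseteq Z$ is closed and convex with $0\in C$, and $G:K\multimap Z$ is continuous and $C$-quasiconvex with nonempty compact values. For such a triple define
$$d(v,w)=\inf\{r>0:G(v)\subseteq G(w)+rC\}\in[0,\infty].$$

**Lemma 3.1** *For a quasiconvex triple the following hold.*

1. *For $r>0$, $d(v,w)\le r$ if and only if $G(v)\subseteq G(w)+rC$. The function $d$ is lower semicontinuous.*
2. *$d(v,v)=0$ and $d(u,w)\le d(u,v)+d(v,w)$.*
3. *Every segment $[v,v']\subseteq K$ contains a point $w$ with $d(v,w)\le1$ and $d(v',w)\le1$.*
4. *If $w\in\operatorname{co}\{v_1,\dots,v_N\}$ and $N\le2^m$ for an integer $m$, then $d(v_j,w)\le m$ for some $j$.*
5. *If $G$ is concave, then each $d(v,\cdot)$ is convex.*

*Proof* (1) The sets $rC$ increase with $r$, and $r\multimap rC$ is closed on $(0,\infty)$. Apply Lemma 2.1.

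(2) This follows from $0\in C$ and $rC+sC=(r+s)C$.

(3) The sets $\{d(v,\cdot)\le1\}$ and $\{d(v',\cdot)\le1\}$ are closed, cover the segment, and contain $v$ and $v'$ respectively. By connectedness they meet in the segment.

(4) We use induction on $m$. The case $N=1$ is trivial. Otherwise split the points into two nonempty groups of size at most $2^{m-1}$. Then $w\in[u,u']$, where $u$ and $u'$ lie in the convex hulls of the two groups. By quasiconvexity we may assume $d(u,w)\le1$. Apply the induction hypothesis to $u$, and then (2).

(5) Let $z\in G(v)$ and $z=g+rc=g'+r'c'$, with $g\in G(w)$, $g'\in G(w')$ and $c,c'\in C$. A convex combination of the two representations gives
$$z\in G(\lambda w+(1-\lambda)w')+(\lambda r+(1-\lambda)r')C.\qquad\square$$

The affine case is governed by a class of matrices. The *oscillation* of a function, or of a vector, is its maximum minus its minimum.

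**Definition 3.1** Let $M=(M_{jk})_{j,k=0}^n$ be a real matrix with zero diagonal and rows $M_j$. Call $M$ *admissible* if for all $j,k$ there is $t\in[0,1]$ such that $t^2M_j-(1-t)^2M_k$ has oscillation at most $1$. Put
$$\operatorname{val}M=\min_{u\in\Delta_n}\max_j(Mu)_j,\qquad\kappa_n=\sup_{M\text{ admissible}}\operatorname{val}M,\qquad\kappa=\sup_n\kappa_n .$$

**Lemma 3.2** *For affine functions $f,g$ on $\Delta_n$, the following are equivalent.*

1. *$\min\{f(w)-f(v),\,g(w)-g(v')\}\le1$ whenever $w\in[v,v']\subseteq\Delta_n$.*
2. *For some $t\in[0,1]$, the function $t^2f-(1-t)^2g$ has oscillation at most $1$.*

*Proof* Consider the convex sets
$$P=\{(f(v')-f(v),\,g(v)-g(v')):v,v'\in\Delta_n\},$$
$$O=\{(a,b):a,b>0,\ 1/a+1/b<1\}.$$
If $w=(1-\tau)v+\tau v'$ and $(a,b)$ is the point of $P$ given by $v,v'$, the two differences in (1) are $\tau a$ and $(1-\tau)b$. So (1) says that $P\cap O=\emptyset$. Condition (2) says that $t^2a+(1-t)^2b\le1$ on $P$.

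Let $p,q\ge0$, not both zero. By the Cauchy–Schwarz inequality, $pa+qb>(\sqrt p+\sqrt q)^2$ on $O$, and this bound is the infimum. Hence (2) implies (1).

Conversely, if $P\cap O=\emptyset$, there is $(p,q)\ne0$ with $\sup_P(pa+qb)\le\inf_O(pa+qb)$. Since $O+\mathbb R_+^2\subseteq O$, we have $p,q\ge0$. Normalize so that $\sqrt p+\sqrt q=1$, and take $t=\sqrt p$. □

**Theorem 3.1** *For all $n$, $\kappa_n\ge 2n/(n+1)$. Moreover,*
$$2.088<\frac{2009}{962}\le\kappa<\frac73 .$$

*Proof* If all columns of $M$ have the same mean, then $\operatorname{val}M$ is at least that mean. The matrix whose off-diagonal entries all equal $2$ is admissible, with $t=1/2$. This gives the first bound.

Next let $n$ be even and $\gamma=49/481$. For $j\ne k$, put $M_{jk}=16\gamma$ if $k-j$ is congruent to one of $1,\dots,n/2$ modulo $n+1$, and put $M_{jk}=25\gamma$ otherwise. Any two distinct indices can be named $j,k$ so that $M_{jk}=16\gamma$ and $M_{kj}=25\gamma$. For $t=4/7$, the vector $481\,(t^2M_j-(1-t)^2M_k)$ has entry $256$ at $k$, entry $-225$ at $j$, and all other entries in $[31,256]$. For the pair $(k,j)$ take $t=3/7$, and for equal indices take $t=1/2$. Thus $M$ is admissible. Its column means equal $\frac{2009}{962}\cdot\frac n{n+1}$, so $\kappa\ge2009/962$.

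For the upper bound, let $M$ be any admissible matrix. Apply Theorem 2.1 to the map
$$u\multimap\operatorname{co}\{e_j:(Mu)_j=\max_k(Mu)_k\}$$
on $\Delta_n$. A fixed point $\lambda$, which is a symmetric equilibrium in the sense of Nash [13], satisfies
$$(M\lambda)_j=c:=\max_k(M\lambda)_k\quad\text{whenever }\lambda_j>0 .$$
Hence $\operatorname{val}M\le c=\sum_{j,k}\lambda_j\lambda_kM_{jk}$. So there are $j,k$ in the support of $\lambda$ such that $\alpha=M_{jk}$ and $\beta=M_{kj}$ satisfy $\alpha+\beta\ge2c$.

Take $t$ from Definition 3.1 and put $s=1-t$. After exchanging $j$ and $k$ if necessary, $t\ge s$. The vector $t^2M_j-s^2M_k$ has entry $t^2\alpha$ at $k$ and entry $-s^2\beta$ at $j$. Its $\lambda$-average is $(t^2-s^2)c=(t-s)c$. Since its oscillation is at most $1$,
$$t^2\alpha+s^2\beta\le1,\qquad(t-s)c+s^2\beta\le1 .$$
Multiply these inequalities by $s^2$ and $t-s$ respectively, and add. As $s^2+t-s=t^2$, we obtain
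$$s^2t^2(\alpha+\beta)+(t-s)^2c\le t^2 .$$
Therefore $c\,q(t)\le t^2$, where $q(t)=2t^2(1-t)^2+(2t-1)^2>0$. Finally,
$$7q(t)-3t^2=14\left(t-\tfrac12\right)^4+\tfrac18(12t-7)^2>0 .$$
It follows that $\kappa\le\max_{1/2\le t\le1}t^2/q(t)<7/3$. □

We now solve a single inclusion on a fixed set.

**Theorem 3.2** *Let $(K,G,C)$ be a quasiconvex triple and let $r>0$. The set*
$$S=\{w\in K:G(v)\subseteq G(w)+rC\text{ for all }v\in K\}$$
*is nonempty and convex in each of the following cases:*

- *(a) $C$ is a cone;*
- *(b) $G$ is concave and $C$ is a half-space;*
- *(c) $G$ is concave, $C$ is a slab and $r\ge1$;*
- *(d) $G$ is concave, $\dim K\le n$ and $r\ge h_n$;*
- *(e) $G$ is affine, and either $r\ge\kappa$, or $\dim K\le n$ and $r\ge\kappa_n$.*

*Proof* The set $S$ is the intersection of the compact sets $S_v=\{w:d(v,w)\le r\}$, $v\in K$. In cases (b)–(e) these sets are convex by Lemma 3.1(5), so there we need only show $S\neq\emptyset$.

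(a) Here $d$ takes only the values $0$ and $\infty$. By Lemma 3.1(2),(3) and induction, the sets $S_v$ have the finite intersection property, so $S\neq\emptyset$. If $w,w'\in S$ and $u\in[w,w']$, then $d(w,u)=0$ or $d(w',u)=0$. Hence $u\in S$.

(b), (c) Write $C=\varphi^{-1}(J)$ as in Section 2. Then $G(w)+rC=\varphi^{-1}(\varphi(G(w))+rJ)$. Choose $v^+,v^-\in K$ so that $\varphi$ attains its maximum over $G(K)$ in $G(v^+)$ and its minimum in $G(v^-)$. In case (b), $v^+\in S$. In case (c), take $w\in[v^-,v^+]$ from Lemma 3.1(3). The interval $\varphi(G(w))+J$ contains both extreme values of $\varphi$ on $G(K)$, so $w\in S$.

(d) Put $N=n+1$ and $m=m_n$. By Helly's theorem it suffices to find a common point of $S_{v_0},\dots,S_{v_n}$ for arbitrary $v_0,\dots,v_n\in K$.

In the complete binary tree of depth $m-1$, give two children to $N-2^{m-1}$ of the leaves. The new tree has $N$ leaves, and their depths sum to $(m+1)N-2^m=Nh_n$. Label the leaves by $v_0,\dots,v_n$. Label each inner node by a point which Lemma 3.1(3) provides for the labels of its two children. If $w$ is the label of the root, then $d(v_j,w)$ is at most the depth of the leaf labelled $v_j$.

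Do this for all $N$ cyclic shifts of the labels, and let $\bar w$ be the mean of the $N$ root labels. By convexity, $d(v_j,\bar w)\le h_n$ for every $j$.

(e) Let $C^\circ=\{\varphi\in Z^*:\varphi\le1\text{ on }C\}$. The sets $G(w)+\rho C$, $\rho>0$, are closed and convex, so separation gives
$$d(v,w)=\sup_{\varphi\in C^\circ}\bigl(\sigma_{G(v)}(\varphi)-\sigma_{G(w)}(\varphi)\bigr).$$
Since $G$ is affine, the functions $w\mapsto-\sigma_{G(w)}(\varphi)$, $\varphi\in C^\circ$, are affine. Let $\mathcal F$ be their convex hull. Then
$$d(v,w)=\sup_{f\in\mathcal F}\,(f(w)-f(v)).\tag{3.1}$$

Let $v_0,\dots,v_k\in K$ with $k\ge1$, and put $\pi(u)=\sum_ju_jv_j$ for $u\in\Delta_k$. We claim that some $u$ satisfies $d(v_j,\pi(u))\le\kappa_k$ for all $j$.

Suppose not. By (3.1) and compactness, there are finitely many functions of the form $u\mapsto f(\pi(u))-f(v_j)$, $f\in\mathcal F$, whose maximum exceeds $\kappa_k$ throughout $\Delta_k$. By the minimax theorem, so does some convex combination of them. Group its terms according to $j$. As $\mathcal F$ is convex, we obtain $\mu\in\Delta_k$ and $f_0,\dots,f_k\in\mathcal F$ with
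$$\sum_j\mu_j\bigl(f_j(\pi(u))-f_j(v_j)\bigr)>\kappa_k\qquad(u\in\Delta_k).$$
The matrix $M_{jl}=f_j(v_l)-f_j(v_j)$ therefore has zero diagonal and $\operatorname{val}M>\kappa_k$. On the other hand, by (3.1) and quasiconvexity, any two of the functions $f_j\circ\pi$ satisfy condition (1) of Lemma 3.2. So $M$ is admissible, a contradiction.

If $r\ge\kappa$, the claim gives the finite intersection property for the sets $S_v$. If $\dim K\le n$ and $r\ge\kappa_n$, use the claim with $k=n$ and Helly's theorem. □

The next theorem is our existence result for systems.

**Theorem 3.3** *Assume (H1)–(H4), and let $I$ be the disjoint union of $I_1$ and $I_2$. Suppose that*

- *(i) for $i\in I_1$ and each $(x,y)$, the triple $(T_i(x),G_i(x,y,\cdot),C_i(x))$ and the number $r_i$ satisfy one of the conditions (a)–(e) of Theorem 3.2;*
- *(ii) for $i\in I_2$ there is an integer $n_i\ge1$ such that $r_i\ge m_{n_i}$ and $\dim T_i(x)\le n_i$ for all $x$.*

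*Then (SVIP)$_r$ has a solution, and its solution set is compact.*

*Proof* By Lemma 2.1, each set
$$R_i=\{(x,y,v,w):G_i(x,y,v)\subseteq G_i(x,y,w)+r_iC_i(x)\}$$
is closed. Since $T_i$ is closed and l.s.c., the map
$$S_i(x,y)=\{w\in T_i(x):(x,y,v,w)\in R_i\text{ for all }v\in T_i(x)\}$$
is closed. The solutions are the points with $x_i\in A_i(x,y)$ and $y_i\in S_i(x,y)$ for all $i$. They form a closed subset of a product of compact sets, hence a compact set. For the same reason the set
$$F=\{(x,y):x_i\in A_i(x,y),\ y_i\in T_i(x)\ (i\in I),\quad y_i\in S_i(x,y)\ (i\in I_1)\}$$
is compact.

Suppose there is no solution. For the indices in $I_2$ we adapt a device of Shafer and Sonnenschein [14]. The sets $O_i=\{(x,y,v):(x,y,v,y_i)\notin R_i\}$ are open. For each $(x,y)\in F$ there are $i\in I_2$ and $v\in T_i(x)$ with $(x,y,v)\in O_i$. By complete regularity there is a continuous $g\ge0$ on $X\times Y\times Y_i$ which is positive at $(x,y,v)$ and vanishes outside $O_i$. By Theorem 2.2, the maximum of $g(x',y',\cdot)$ over $T_i(x')$ is positive for all $(x',y')$ near $(x,y)$.

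Cover $F$ by finitely many such neighbourhoods, and add up the functions belonging to the same index. We obtain continuous functions $g_i\ge0$, $i\in I_2$, possibly zero, such that $g_i$ vanishes outside $O_i$ and
$$\text{for each }(x,y)\in F\text{ there is }i\in I_2\text{ with }\max_{v\in T_i(x)}g_i(x,y,v)>0.\tag{3.2}$$

For $i\in I_2$, let $B_i(x,y)$ be the set of maximizers of $g_i(x,y,\cdot)$ on $T_i(x)$, and put $\Phi_i=\operatorname{co}B_i$. By Carathéodory's theorem, $\Phi_i(x,y)$ is the image of $\Delta_{n_i}\times B_i(x,y)^{n_i+1}$ under the continuous map that forms convex combinations. By Theorem 2.2, $\Phi_i$ is therefore u.s.c. with nonempty compact convex values. For $i\in I_1$ put $\Phi_i=S_i$. Its values are nonempty and convex by Theorem 3.2.

The map $\prod_iA_i\times\prod_i\Phi_i$ of $X\times Y$ into itself is closed and compact, with nonempty convex values. By Theorem 2.1 it has a fixed point $(x,y)$, which lies in $F$. Take $i$ from (3.2). Every $v\in B_i(x,y)$ has $(x,y,v)\in O_i$, that is,
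$$d(v,y_i)>r_i\ge m_{n_i}$$
for the triple $(T_i(x),G_i(x,y,\cdot),C_i(x))$. But $y_i$ is a convex combination of $n_i+1\le2^{m_{n_i}}$ points of $B_i(x,y)$. This contradicts Lemma 3.1(4). □

**Corollary 3.1** *Assume (H1)–(H4), and let every $G_i(x,y,\cdot)$ be affine on $T_i(x)$. Then (SVIP)$_r$ has a solution when all $r_i=\kappa$, and hence when all $r_i=7/3$.*

*Remark 3.2* Corollary 3.1 replaces [2, Theorem 3.4] for locally convex $Z_i$ and compact valued $G_i$. Compact values are also required by [2, Lemma 3.2], on which the proof there relies. No affinity in $y$ is needed. The case of cones in Theorem 3.3 is of a known kind and is included to complete Table 1.

## 4 The best dilation factors

The last row of Table 1 does not depend on $C$ because of the following construction.

**Lemma 4.1** *Let $C\subseteq Z$ be closed and convex with $0\in C$, and suppose that $C$ is not a cone, a half-space or a slab. For each compact convex set $Q\subseteq\mathbb R^{n+1}$ there is a continuous affine map $\Gamma:Q\multimap Z$, with nonempty compact convex values, such that for all $a,b\in Q$ and $r\ge0$,*
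$$\Gamma(a)\subseteq\Gamma(b)+rC\iff a_j-b_j\le r\text{ for all }j.\tag{4.1}$$

*Proof* Since $C$ is not a cone, there is a vector $e$ with
$$\{t\ge0:te\in C\}=[0,1].\tag{4.2}$$
Separating $2e$ from $C$ gives $\varphi\in Z^*$ which is bounded above on $C$ and has $\varphi(e)>0$.

A closed convex set that contains a line is invariant under translations along that line. So $\ker\varphi\subseteq C$ would imply $C+\ker\varphi=C$, and $C$ would be a half-space or a slab. Hence there is $z\in\ker\varphi\setminus C$. Identify $W=\operatorname{span}\{e,z\}$ with the Euclidean plane, and put $D=C\cap W$.

The set $D$ contains no line. Indeed, $\varphi$ is bounded above on $D$, so such a line would be parallel to $z$, and $0\in D$ would then give $z\in D$. Consequently the convex cone $\{\sigma_D<\infty\}$ has nonempty interior [9, Corollary 13.4.2]. This cone contains $\varphi|_W$, so its interior meets the open half-plane $\{\theta:\langle\theta,e\rangle>0\}$. As $e\in D$, there is an open arc $U$ of the unit circle on which $\sigma_D$ is finite, continuous and positive.

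Choose smooth functions $\beta_0,\dots,\beta_n\ge0$ on the circle, with pairwise disjoint compact supports in $U$, scaled so that $\max_U\beta_j/\sigma_D=1$. For a large constant $L$, all the functions
$$s_a=L+\sum_ja_j\beta_j\qquad(a\in Q)$$
satisfy $s_a+s_a''>0$, where derivatives are taken with respect to the angle. So $s_a$ is the support function of a convex body $\Gamma(a)\subseteq W$ [10]. The map $\Gamma$ is affine and continuous, because $a\mapsto s_a$ is affine and continuous in the uniform norm.

The bodies lie in $W$, so the left side of (4.1) is equivalent to $\Gamma(a)\subseteq\Gamma(b)+rD$. This holds exactly when $\sum_j(a_j-b_j)\beta_j\le r\sigma_D$ on the circle, with $0\cdot\infty=0$. Since $\sigma_D\ge0$, the supports are disjoint and $\max_U\beta_j/\sigma_D=1$, this is equivalent to the right side of (4.1). □

Fix a locally convex space $Z$, a closed convex set $C\subseteq Z$ containing $0$, a bound $n\in\{1,2,\dots,\infty\}$, and one of the three classes in Table 1. Call a number $r>0$ *sufficient* if (SVIP)$_r$, with all $r_i=r$, is solvable for all data satisfying (H1)–(H4) such that $Z_i=Z$, $C_i\equiv C$, $\dim T_i(x)\le n$, and every $G_i(x,y,\cdot)$ on $T_i(x)$ belongs to the class. For $n=\infty$ there is no restriction on dimension, and we put $\kappa_\infty=\kappa$ and $h_\infty=m_\infty=\infty$.

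**Theorem 4.1** *A number $r>0$ is sufficient if and only if it is at least the corresponding entry of Table 1.*

*Proof* Sufficiency follows from Theorem 3.3. For necessity it is enough to treat finite $n$, since $\kappa=\sup\kappa_n$ and $h_n>m_n-1\to\infty$.

Put $N=n+1$ and $m=m_n$. In all the examples $I$ is a singleton, $X=\{0\}$, $A\equiv\{0\}$ and $Y=T(0)=\Delta_n$, and we omit $x$. We use two facts about the simplex. Every $y\in\Delta_n$ has a coordinate $y_j\le1/N$. Also,
$$w\in[v,v']\ \Longrightarrow\ w\ge v/2\ \text{ or }\ w\ge v'/2\quad\text{coordinatewise}.\tag{4.3}$$

*Slabs; affine or concave maps.* Let $C=\varphi^{-1}([-c',c])$. Choose $e$ with $\varphi(e)=c+c'$, and put $G(y,v)=\{v_0e\}$. If $v_0\le w_0\le v_0'$, then $(v_0'-w_0)(c+c')\le c$ or $(w_0-v_0)(c+c')\le c'$. So $G$ is affine and $C$-quasiconvex. A solution places an interval of length $c+c'$ in a translate of $r[-c',c]$, which forces $r\ge1$.

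*Last row; affine maps.* Let $r<\kappa_n$, and choose an admissible $M$ with $\operatorname{val}M>r$. Apply Lemma 4.1 with $Q=-M\Delta_n$, and put $G(y,v)=\Gamma(-Mv)$. This map is affine. By (4.1), for $\rho\ge0$,
$$G(y,v)\subseteq G(y,w)+\rho C\iff\max_j\bigl((Mw)_j-(Mv)_j\bigr)\le\rho .$$
Lemma 3.2, applied to all pairs of rows, shows that $G(y,\cdot)$ is $C$-quasiconvex. If $y$ were a solution, taking $v=e_j$ would give $(My)_j\le r$ for every $j$. This contradicts $\operatorname{val}M>r$.

*Last row; concave maps.* On $[0,1]$ define
$$\psi(\tau)=\min_{1\le l\le m}\,(2^l\tau-l-1).$$
This function is continuous, increasing and concave, with $\psi(1)=0$ and $\psi(1/N)\le-h_n$. Since $\tau-1\ge2\tau-2$ on $[0,1]$,
$$\psi(\tau/2)+1=\min_{0\le l\le m-1}(2^l\tau-l-1)\ge\psi(\tau).\tag{4.4}$$
Apply Lemma 4.1 with $Q=[-m-1,0]^N$, and put
$$G(y,v)=\Gamma(\psi(v_0),\dots,\psi(v_n)).$$
The map $\Gamma$ is affine, and it is increasing by (4.1) with $r=0$. Hence $G$ is concave. By (4.1), (4.3) and (4.4), it is $C$-quasiconvex. If $y$ is a solution and $y_j\le1/N$, then taking $v=e_j$ gives $r\ge\psi(1)-\psi(y_j)\ge h_n$.

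*Any $C$ that is not a cone; arbitrary maps.* Choose $e$ as in (4.2). Since $1/N<2^{1-m}$, there is a continuous nondecreasing function $\eta:[0,1]\to[0,1]$ equal to $0$ on $[0,1/N]$ and to $1$ on $[2^{1-m},1]$. Put
$$\chi(\tau)=\sum_{l=0}^{m-1}\eta(2^{-l}\tau),\qquad g(y,v)=\max_j\frac{v_j}{\max\{1,Ny_j\}},$$
$$G(y,v)=\{te:0\le t\le\chi(g(y,v))\}.$$
The map $G$ is continuous with compact values. The function $\chi$ is nondecreasing, vanishes on $[0,1/N]$, and satisfies $\chi(1)=m$ and
$$\chi(\tau)-\chi(\tau/2)=\eta(\tau)-\eta(2^{-m}\tau)\le1 .$$
If $w\ge v/2$, then $g(y,w)\ge g(y,v)/2$, and so $G(y,v)\subseteq G(y,w)+[0,e]\subseteq G(y,w)+C$. By (4.3), $G(y,\cdot)$ is $C$-quasiconvex.

For every $y$ we have $g(y,y)\le1/N$, so $G(y,y)=\{0\}$. If $y_j\le1/N$, then $g(y,e_j)=1$, so $me\in G(y,e_j)$. A solution therefore requires $me\in rC$, and (4.2) gives $r\ge m$. □

For $n\ge2$ the numbers $\kappa_n$, $h_n$ and $m_n$ all exceed $1$. This answers our first question.

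**Corollary 4.1** *In the setting of Theorem 4.1, let $2\le n\le\infty$. For affine maps, and also for concave maps, $r=1$ is sufficient if and only if $C$ is a cone, a half-space or a slab. For arbitrary maps, $r=1$ is sufficient if and only if $C$ is a cone.*

*Remark 4.1* The affine examples do not depend on $y$, so they are affine in $(y,v)$, as required in [2]. The classification uses multivalued maps. If only single valued maps are allowed, a particular $C$ may admit a smaller factor.

## 5 Applications to a bilevel problem and a covering problem

By Example 3.1, the feasible set of the program in [2, Theorem 4.1] can be empty. With dilated inclusion constraints we have the following result. For a set $B$ and a cone $C_0$, let $\operatorname{Min}(B/C_0)$ be the set of $b\in B$ with $B\cap(b-C_0)=\{b\}$.

**Theorem 5.1** *Under the hypotheses of Theorem 3.3, let $\Omega$ be the solution set of (SVIP)$_r$. Let $C_0$ be a pointed closed convex cone in a real topological vector space $Z_0$, and let $f:X\times Y\multimap Z_0$ be u.s.c. with nonempty compact values. Then $\operatorname{Min}(f(\Omega)/C_0)\ne\emptyset$.*

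*Proof* By Theorem 3.3, $\Omega$ is nonempty and compact, and hence so is $B=f(\Omega)$. Order $B$ by $C_0$. As $b$ runs through a chain, the nonempty compact sets $B\cap(b-C_0)$ are nested, so the chain has a lower bound in $B$. Zorn's lemma gives a minimal element. □

The constant $\kappa$ also has a purely geometric meaning.

**Theorem 5.2** *Let $K$ be a nonempty compact convex set and $C$ a closed convex set containing $0$, in the same locally convex space. Suppose that every segment in $K$ has a translate which lies in $C$ and contains $0$. Then $K\subseteq w+\kappa C$ for some $w\in K$. No smaller constant has this property in all finite dimensions.*

*Proof* The hypothesis is equivalent to $C$-quasiconvexity of the map $G(v)=\{v\}$ on $K$. One implication is Lemma 3.1(3). For the other, let $w_0\in[v,v']$ satisfy $[v,v']-w_0\subseteq C$. If $w\in[v,w_0]$, then $v-w\in[0,v-w_0]\subseteq C$. Similarly, $v'-w\in C$ if $w\in[w_0,v']$. The inclusion now follows from Theorem 3.2(e).

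Given $0<r<\kappa$, choose an admissible matrix $M$, of some order $n+1$, with $\operatorname{val}M>r$. Put $K=-M\Delta_n$ and $C=(-\infty,1]^{n+1}$. The hypothesis holds by Lemma 3.2. An inclusion $K\subseteq-Mu+rC$ with $u\in\Delta_n$ would give $(Mu)_j\le r$ for all $j$, which is impossible. □

*Remark 5.1* For symmetric $C$ the hypothesis reads $K-K\subseteq2C$, and the best constant valid in all dimensions is $2$ [5]. Since $\kappa>2$, that bound does not extend to nonsymmetric sets. The requirement that the translates contain $0$ is essential. If $C$ is an $n$-simplex and $K=-C$, every segment in $K$ has a translate in $C$, but no translate of $rC$ covers $K$ when $r<n$ (see [6]).
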